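# Bayesian Neural Networks Trade Exactly One Layer for Low-Order Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what weight uncertainty removes from the representation capacity of a deep mean-field Bayesian neural network (BNN). Suppose that the weights have bounded signal-to-noise ratio. We prove that, on randomly masked inputs and up to quasi-polynomial changes in size, BNNs with $L$ hidden layers represent the same functions as deterministic networks with $L-1$ hidden layers whose inputs are AND concepts of polylogarithmic order. This holds at every fixed depth, with all layers random at once. We then compare BNNs with standard deep neural networks (DNNs) of the same depth. With two hidden layers, an explicit function of $n$ variables has DNN size $n^{O(1)}$ and BNN size $n^{\Theta(\log n)}$. BNNs fall short of DNNs at every depth if and only if the quasi-polynomial depth hierarchy of DNNs does not collapse.

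## 1. Introduction

A mean-field BNN draws each weight independently from a Gaussian distribution, where a standard DNN holds a single number (Blundell et al., 2015). Ren et al. (2023) asked which concepts this uncertainty prevents a network from encoding. They argued that it suppresses concepts involving many input variables. Their argument replaces the BNN by an empirically fitted surrogate, perturbs a single layer, and treats different concepts as independent.

This paper answers their question for the BNN itself. The assumption on uncertainty is that each weight satisfies $|\mu|\le\kappa\sigma$, where $\mu$ is its mean and $\sigma$ its standard deviation. Some such assumption is necessary, since a BNN with vanishing variances is a DNN.

**Interactive concepts and concept networks.** An interactive concept is an AND relationship among a set $S$ of input variables, and its order is $|S|$. We call a deterministic ReLU network whose inputs are such concepts a *concept network*.

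**BNNs trade one layer for low-order concepts.** Our main result is the following equivalence, up to quasi-polynomial size:

$$
\text{BNN with } L \text{ hidden layers}\quad\equiv\quad \text{low-order concepts, followed by } L-1 \text{ deterministic hidden layers}.
$$

The proof has three steps. First, we show that the characteristic function of an uncertain neuron is close to a single phase times a low-order function of its inputs. Second, we show that a rough estimate of this phase suffices, and that the estimate is available one layer early. This carries the loss of one layer from the input to the output. Third, we show that redundancy prevents any further loss.

**Comparison with standard DNNs.** For fixed $\kappa$, we obtain the following picture.

| Hidden layers | BNN size needed to match a polynomial-size DNN of that depth |
|---|---|
| 1 | $e^{\Omega(n)}$ for parity (elementary) |
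| 2 | $n^{\Theta(\log n)}$ for an explicit function |
| any $L$ | more than quasi-polynomial, unless DNNs with $L$ hidden layers simulate DNNs of every constant depth |

**Note that deep BNNs can encode high-order concepts.** With two hidden layers and polynomial size, a BNN encodes interactions of every order, however small the constant $\kappa$ is. Thus the conclusion of Ren et al. does not hold for the output of every BNN. The mechanism they identified is real, and it affects exactly one layer.

## 2. BNNs trade one layer for low-order concepts

Let $x\in\{-1,1\}^n$, where $x_i=1$ means that variable $i$ is present and $x_i=-1$ means that it is masked. A network with $L$ hidden layers computes

$$
h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\mathrm{ReLU}(z^\ell),\qquad v_\theta(x)=z^{L+1}\in\mathbb R. \tag{1}
$$

In a BNN, all weights and biases are independent Gaussians. We call it a **$\kappa$-BNN** if every weight satisfies $|\mu|\le\kappa\sigma$. Its predictive mean is $\bar v(x)=\mathbb E_\theta v_\theta(x)$. We write $\theta_{<\ell}$ for the parameters of layers $1,\dots,\ell-1$.

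A BNN has **size** at most $N$ if $n$, all widths, all $|\mu|$ and all $\sigma$ are at most $N$. The size of a DNN is defined in the same way.

Throughout, $\Gamma=2+\kappa^2$ and $\log$ has base 2. The letter $K$ denotes constants that depend only on $L$ and may change between occurrences.

### 2.1. Preliminaries: concepts and concept networks

The concept $S\subseteq\{1,\dots,n\}$ has activation $C_S(x)=\prod_{i\in S}(1+x_i)/2$. Let $x_T$ be the input in which exactly the variables in $T$ are present. Every function on the cube has a unique expansion

$$
v(x)=\sum_S I(S)\,C_S(x),\qquad I(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}v(x_T), \tag{2}
$$

whose coefficients are the Harsanyi (1963) dividends.

A **concept network** of order $d$ with $r$ hidden layers is a deterministic network of the form (1), with $r$ hidden layers, whose inputs are concepts $C_S$ with $|S|\le d$. It has size at most $N$ if $n$, the number of concepts, all widths and the absolute values of all parameters are at most $N$.

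For $r=0$, a concept network is a polynomial of degree at most $d$. For $d=1$, it is a standard DNN. A single ReLU computes $C_S$, so concept networks with $L-1$ hidden layers lie between DNNs with $L-1$ and with $L$ hidden layers.

### 2.2. An uncertain neuron has low order once its phase is removed

Let $z=\sum_jW_jh_j+b$ be a pre-activation of layer $\ell$. Averaging over its own weights and bias gives

$$
\Phi_z(t):=\mathbb E\big[e^{itz}\mid\theta_{<\ell}\big]=\mathbb E[e^{itb}]\prod_j\varphi_j,\qquad \varphi_j=\exp\!\big(it\mu_jh_j-\tfrac12t^2\sigma_j^2h_j^2\big). \tag{3}
$$

In a $\kappa$-BNN, a factor $\varphi_j$ cannot rotate without also shrinking. Precisely, Appendix C.1 shows that

$$
|\varphi_j|\le1,\qquad 1-\operatorname{Re}\varphi_j\le\Gamma\,(1-|\varphi_j|^2). \tag{4}
$$

**Lemma 2.1** (Proof in Appendix C.1). *Let $\varphi_1,\dots,\varphi_J$ be independent complex random variables satisfying (4). Let $a_1,\dots,a_J\in\mathbb C$ satisfy $\sum_j|a_j-\mathbb E\varphi_j|\le1$, and put $\tau_j=\operatorname{Im}a_j$. Given $0<\eta\le1/2$, set $H=2\Gamma\ln(2/\eta)$ and $d=\lceil72H\rceil$. Let $\zeta$ equal $1$ on $(-\infty,H+1]$, equal $0$ on $[H+2,\infty)$, and be linear in between. Then*

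$$
A=\zeta\Big(\sum_j(1-\operatorname{Re}a_j)\Big)\;e^{i\sum_j\tau_j}\sum_{|S|\le d}\ \prod_{j\in S}\big(\varphi_je^{-i\tau_j}-1\big) \tag{5}
$$

*satisfies $\mathbb E\,|\prod_j\varphi_j-A|^2\le\eta^2$.*

The order $d$ does not depend on the number of inputs or on their distributions. In the first layer, under independent masking, we can take the $a_j$ to be constants. Then (5) is a combination of concepts of order $O(\Gamma\log(1/\eta))$.

### 2.3. The lost layer is never recovered

In later layers, the inputs of a neuron are independent once $x$ and the earlier weights are fixed. The phase in (5) now depends on $x$ and may oscillate rapidly, which is how high-order concepts arise. However, each term of (5) involves only a few individual neurons and two sums of the $a_j$. This allows two consecutive nonlinearities to be merged.

We say that a trigonometric polynomial $P(y)=\sum_s\alpha_se^{i\langle\omega_s,y\rangle}$ has **cost** at most $B$ if its number of terms, $\sum_s|\alpha_s|$ and all $\|\omega_s\|_1$ are at most $B$. In the next lemma, $N_0$ is a sufficiently large constant depending only on $L$.

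**Lemma 2.2** (Proof in Appendix C.3). *Consider a $\kappa$-BNN of size at most $N$, where $N\ge\max(N_0,\Gamma^4)$. Let $z$ be a pre-activation of hidden layer $\ell+1\ge2$, and let $z_1,\dots,z_J$ be those of layer $\ell$. Let $Q\ge N$ and $|t|\le Q$, and put $\bar\varphi_j=\mathbb E[\varphi_j\mid\theta_{<\ell}]$.*

*There is a deterministic trigonometric polynomial $P$ in the real variables $(z_j,\operatorname{Re}a_j,\operatorname{Im}a_j)_{j\le J}$, of cost at most $\exp(K\Gamma^2\log^3Q)$, with the following property. For every $x$ and all $a_j$ that are functions of $x$ and $\theta_{<\ell}$,*

$$
\mathbb E_\theta\Big[\,|\Phi_z(t)-P|^2\;\mathbf 1\Big\{\sum_j|a_j-\bar\varphi_j|\le1\Big\}\Big]\le Q^{-2}.
$$

Each $\bar\varphi_j$ is close to a linear combination of the characteristic functions of layer $\ell$. Thus the lemma can be iterated.

**Theorem 2.3** (Proof in Appendix C.4). *Consider a $\kappa$-BNN with $L\ge1$ hidden layers and size at most $N$. Let $\nu$ be any product distribution on $\{-1,1\}^n$, let $0<\varepsilon\le1/2$, and put $\Lambda=\Gamma\log(N/\varepsilon)$. There is a concept network $G$ with $L-1$ hidden layers, order at most $\Lambda^K$ and size at most $\exp(\Lambda^K)$, such that*

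$$
\mathbb E_{x\sim\nu}\big(G(x)-\bar v(x)\big)^2\le\varepsilon^2 .
$$

The proof does not require any uncertainty in the biases or in the output layer.

### 2.4. No second layer is lost

**Theorem 2.4** (Proof in Appendix C.5). *Let $G$ be a concept network with $L-1$ hidden layers, order $d\ge1$ and size at most $N$. Let $0<\kappa\le1$ and $0<\varepsilon\le1/2$. There is a $\kappa$-BNN with $L$ hidden layers and size at most $(N/\varepsilon)^K(2n/\kappa)^{Kd}$ such that*

$$
\mathbb E_\theta\big(v_\theta(x)-G(x)\big)^2\le\varepsilon^2\qquad\text{for every }x.
$$

*All weights and biases within a layer share one positive variance, and the biases also satisfy $|\mu|\le\kappa\sigma$.*

A $1$-BNN is a $\kappa$-BNN for every $\kappa\ge1$. Combining the two theorems therefore gives the characterization.

**Corollary 2.5.** *Fix $L\ge1$ and $\kappa>0$. For functions $F_n$ and product distributions $\nu_n$ on $\{-1,1\}^n$, the following are equivalent.*

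1. *$F_n$ is within $o(1)$ in $L^2(\nu_n)$ of the predictive mean of a $\kappa$-BNN with $L$ hidden layers and size $\exp((\log n)^{O(1)})$.*
2. *$F_n$ is within $o(1)$ in $L^2(\nu_n)$ of a concept network with $L-1$ hidden layers, order $(\log n)^{O(1)}$ and size $\exp((\log n)^{O(1)})$.*

In particular, this class of functions is the same for every constant $\kappa$.

## 3. Comparisons with standard DNNs of the same depth

We make three comparisons. In this section, $\mathbb E_x$ refers to the uniform distribution.

**(1) One hidden layer.** Let $\chi_S(x)=\prod_{i\in S}x_i$, and let $\chi$ be the parity of all $n$ variables.

**Proposition 3.1** (Proof in Appendix C.6). *For fixed $\kappa$, a $\kappa$-BNN with one hidden layer and $\mathbb E_x[\chi\bar v]\ge1/2$ has size $e^{\Omega(n)}$.*

A polynomial-size DNN with one hidden layer computes $\chi$, by interpolating it as a function of $\sum_ix_i$. By Theorem 2.4 with $d=1$, a polynomial-size BNN with two hidden layers approximates $\chi$ within $\varepsilon$. Parity has $|I(S)|=2^{|S|}$. By (2), the interactions of this BNN have mean of magnitude at least $(1-\varepsilon)2^{|S|}$ and standard deviation at most $\varepsilon2^{|S|}$, at every order.

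**(2) Two hidden layers.** High order alone no longer makes a function hard. We use a sharper description of the first layer on a subcube.

**Lemma 3.2** (Proof in Appendix C.7). *Split the inputs of a $\kappa$-BNN of size at most $N$ into $p\ge\max(2,\kappa^2)$ blocks of $q\ge p^5$ variables. One can choose one free variable in each block so that the following holds for every assignment to the other variables. For every first-layer pre-activation $z$, every $t\in\mathbb R$ and every $Q\ge N$, the function $\Phi_z(t)$ is uniformly within $1/Q$ of a polynomial in the free variables of degree at most $3\log Q/\log p$.*

Our hard function is that of Razborov and Wigderson (1993). Given $k$, let $m=8^k$, $p=km$, $q=p^5$ and $n=pq$, so that $k=\Theta(\log n)$. Index the blocks by $(i,j)\in[m]\times[k]$. Let $y_{ij}\in\{0,1\}$ indicate that the variables in block $(i,j)$ have product $1$, and define

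$$
f_n(x)=(-1)^{\sum_{i=1}^m\prod_{j=1}^k y_{ij}}. \tag{6}
$$

**Theorem 3.3** (Proof in Appendix C.8). *There is an absolute constant $c>0$ such that the following hold for all large $k$.*

*(a) A DNN with two hidden layers and size $n^{O(1)}$ computes $f_n$ exactly.*

*(b) If $\kappa\le n^c$, every $\kappa$-BNN with two hidden layers and size at most $N=n^{c\log n}$ satisfies $|\mathbb E_x[f_n\bar v]|\le1/N$.*

*(c) For fixed $\kappa$ and $\varepsilon$, a $\kappa$-BNN attains mean squared error at most $\varepsilon^2$ on every input with two hidden layers and size $n^{O(\log n)}$. Three hidden layers and size $n^{O(1)}$ also suffice.*

In case (b), the expected squared loss is at least $1-2/N$. Since $\ln(1+e^{-u})\ge\ln2-u/2$, the expected cross-entropy with logit $v_\theta$ is at least $\ln2-1/(2N)$. So the BNN does essentially no better than the zero predictor. To fit $f_n$ at polynomial size, it must add a layer or raise the signal-to-noise ratio of some weight to a power of $n$.

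**(3) Any number of hidden layers.** Say that one model *simulates* another if every network of size at most $N$ in the second model, where $N\ge4$, is within $1/N$ on all inputs of a network of size $\exp((\log N)^{O(1)})$ in the first. The exponent may depend on the two models. For a BNN, we use its predictive mean.

**Theorem 3.4** (Proof in Appendix C.9). *Fix $\kappa>0$ and $L\ge1$, and let depth count hidden layers.*

*(a) If $\kappa$-BNNs of depth $L$ simulate DNNs of depth $L$, then DNNs of depth $L$ simulate DNNs of every fixed depth $L'\ge L$.*

*(b) If DNNs of depth $L-1$ simulate DNNs of depth $L$, then $\kappa$-BNNs of depth $L$ do so too.*

*Consequently, BNNs fail to simulate DNNs of equal depth at every depth if and only if no fixed DNN depth simulates all larger ones.*

DNNs with bounded weights and majority circuits simulate each other with polynomial overhead and a bounded change in depth (Maass et al., 1991). The conclusion of (a) would therefore collapse the quasi-polynomial version of $\mathsf{TC}^0$ to a fixed depth. To our knowledge, it is open whether this happens.

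## 4. Conclusion and discussion

A bound on the signal-to-noise ratio of the weights turns one layer of a network into a layer of low-order concepts. Up to quasi-polynomial size, it has no other effect on what the predictive mean can represent under independent masking.

The separations from standard DNNs are unconditional for one and two hidden layers, and conditional beyond that. By Theorem 2.4, a superpolynomial separation at depth $L\ge3$ would also separate DNNs of depths $L$ and $L-1$ on the Boolean cube. Such separations face circuit-complexity barriers (see Vardi and Shamir, 2020).

Our results concern representation at fixed depth. They do not say which variances training will select, and the constants are not intended for numerical use.

## Appendix A. Discussion of literature on the capacity of BNNs

The question and the language of concepts come from Ren et al. (2023). Lengerich et al. (2022) showed a related shrinkage of interactions under dropout.

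Foong et al. (2020) proved that one-hidden-layer mean-field BNNs have restricted predictive variances, and that deeper ones approximate arbitrary means and variances. Farquhar et al. (2020) also argued that depth compensates for the mean-field restriction. Coker et al. (2022) proved that, for odd activations, the optimal mean-field predictive distribution approaches the prior as the width grows. Zhou et al. (2020) studied the loss of information in networks with noisy weights.

These works do not characterize the functions that a BNN of given depth, size and signal-to-noise ratio can represent. We know of no earlier result like Theorem 2.3, Theorem 3.3(b) or Theorem 3.4(a).

## Appendix B. Discussion of literature on threshold circuits

Several of our tools are borrowed.

- Merging a product of a few gates into one layer, at quasi-polynomial cost, is an analytic version of an idea of Beigel (1994).
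- The replication in Theorem 2.4 follows von Neumann (1956).
- The function (6), and the plan of restricting it and then applying a multiparty correlation bound, are due to Razborov and Wigderson (1993). They built on Håstad and Goldmann (1991) and Babai et al. (1992).

The circuits of Razborov and Wigderson have AND gates at the bottom. Here the bottom neurons are ReLUs of arbitrary fan-in, and Theorem 3.3(a) shows that the lower bound is false for such neurons without weight uncertainty.

## Appendix C. Proofs of the theorems

### C.1. Proof of Eq. (4) and Lemma 2.1

Write a factor in (3) as $re^{i\alpha}$, where $r=e^{-\beta^2/2}$ and $|\alpha|\le\kappa|\beta|$. We have $1-r\le1-r^2$ and $\beta^2\le2\sinh(\beta^2/2)=(1-r^2)/r$. Hence

$$
1-r\cos\alpha\le(1-r)+r\kappa^2\beta^2/2\le(1+\kappa^2/2)(1-r^2),
$$

which proves (4).

For the lemma, put

$$
u_j=1-\operatorname{Re}\mathbb E\varphi_j,\qquad V=\sum_ju_j,\qquad \delta_j=|a_j-\mathbb E\varphi_j|,\qquad \xi_j=\varphi_je^{-i\tau_j}-1 .
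$$

**Step 1. If $V$ is large, the product is small.** By (4), $\mathbb E|\varphi_j|^2\le1-u_j/\Gamma$. Independence gives $\|\prod_j\varphi_j\|_2\le e^{-V/(2\Gamma)}$.

**Step 2. If $V$ is small, high orders are negligible.** Since $|\varphi_j|\le1$, we have $\mathbb E|1-\varphi_j|^2\le2u_j$. Thus $|\operatorname{Im}\mathbb E\varphi_j|^2\le2u_j$. As $\delta_j\le1$, it follows that $\tau_j^2\le4u_j+2\delta_j$. Therefore

$$
\mathbb E|\xi_j|^2=\mathbb E|\varphi_j-e^{i\tau_j}|^2\le4u_j+2\tau_j^2\le12u_j+4\delta_j,
$$

$$
|\mathbb E\xi_j|\le|\mathbb E\varphi_j-1-i\tau_j|+\tau_j^2/2\le3u_j+2\delta_j .
$$

For complex $\lambda$ with $|\lambda|=2$, these bounds give $\mathbb E|1+\lambda\xi_j|^2\le1+60u_j+24\delta_j$. By independence,

$$
\Big\|\prod_j(1+\lambda\xi_j)\Big\|_2\le e^{30V+12}.
$$

The coefficient of $\lambda^s$ in this product is $\sum_{|S|=s}\prod_{j\in S}\xi_j$. By Cauchy's formula and Minkowski's inequality, its norm is at most $2^{-s}e^{30V+12}$. Hence $R=\sum_{|S|>d}\prod_{j\in S}\xi_j$ satisfies $\|R\|_2\le2^{-d}e^{30V+12}$.

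**Step 3. Combining the two cases.** Let $\zeta_0$ be the value of the cutoff in (5). Its argument is within $1$ of $V$. So $\zeta_0<1$ implies $V\ge H$, and $\zeta_0>0$ implies $V\le H+3$. We have

$$
\prod_j\varphi_j-A=(1-\zeta_0)\prod_j\varphi_j+\zeta_0\,e^{i\sum_j\tau_j}R,
$$

whose norm is at most $e^{-H/(2\Gamma)}+2^{-d}e^{30H+102}$. The first term equals $\eta/2$. The second is at most $\eta/2$, because $102\le19H$, $\ln(2/\eta)\le H/4$ and $72\ln2>49.25$. ∎

### C.2. Approximation tools

From now on we assume $Q\ge N\ge\max(N_0,\Gamma^4)$ whenever we analyze a given BNN. This can be arranged by increasing $N$. For each of the finitely many constants $K$ used below, a large $N_0$ ensures

$$
\exp(K\Gamma^2\log^3Q)\le e^{Q/4}. \tag{7}
$$

For cost bounds of at least $2$, the cost of a sum or product of trigonometric polynomials is at most the sum or product of the bounds. A complex-valued network means a pair of real networks.

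**Lemma C.1.** *Let $B\ge2$.*

*(a) If $g:\mathbb R\to\mathbb C$ is $B$-Lipschitz and $|g(0)|\le B$, then on $[-B,B]$ it is within $1/B$ of a trigonometric polynomial of cost at most $B^8$.*

*(b) A trigonometric polynomial of cost at most $B$ is within $1/B$, on the cube $\|y\|_\infty\le B$, of a one-hidden-layer ReLU network with width and parameters at most $B^{O(1)}$. This network is bounded by $B$ everywhere.*

*Proof.* (a) Extend $g|_{[-B,B]}$ by reflection to a $B$-Lipschitz function of period $4B$. Parseval's identity for its derivative gives $\sum_s(\pi s/2B)^2|\hat g_s|^2\le B^2$. By Cauchy–Schwarz, $\sum_{|s|>M}|\hat g_s|\le B^2/\sqrt M$. Together with $|\hat g_0|\le B+B^2$, it also gives $\sum_s|\hat g_s|\le3B^2$. Truncate the series at $M=\lceil B^6\rceil$.

(b) Interpolate $u\mapsto e^{iu}$ piecewise linearly on $[-B^2,B^2]$, with mesh at most $B^{-2}$, and extend it by constants. The result is a ReLU network of width $O(B^4)$. It has modulus at most $1$, and error at most $B^{-2}$ on that interval. Substitute it into every term. ∎

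Let $\mathcal E_Q$ be the event that all sampled parameters have absolute value at most $Q^2$. There are at most $(L+1)N(N+1)$ parameters, and each exceeds $Q^2$ in absolute value with probability at most $2e^{-(Q-1)^2/2}$. Hence

$$
\Pr(\mathcal E_Q^c)\le e^{-Q},\qquad |z|\le Q^{4L}\ \text{ on }\mathcal E_Q\ \text{ for every hidden pre-activation } z. \tag{8}
$$

Also $\|z\|_{L^4(\theta)}\le(3N(N+1))^L$, by Minkowski's inequality and the independence of the layers.

**Lemma C.2.** *Let $g$ be $Q$-Lipschitz with $|g(0)|\le1$. There is a trigonometric polynomial $\sum_s\alpha_se^{i\omega_su}$ of cost at most $Q^K$ such that, for every $x$ and every pre-activation $z$ of a hidden layer $\ell$,*

$$
\Big\|\,\mathbb E[g(z)\mid\theta_{<\ell}]-\sum_s\alpha_s\Phi_z(\omega_s)\Big\|_{L^2(\theta)}\le1/Q .
$$

*Proof.* Take $P$ from Lemma C.1(a) with $B=Q^{4L}$. On $\mathcal E_Q$ we have $|g(z)-P(z)|\le1/B$. The complement contributes at most

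$$
\|g(z)-P(z)\|_4\,\Pr(\mathcal E_Q^c)^{1/4}\le Q^Ke^{-Q/4}
$$

to the $L^2$ norm. So $\|g(z)-P(z)\|_2\le1/Q$. Conditional expectation does not increase this norm. ∎

### C.3. Proof of Lemma 2.2

We have $\varphi_j=g_j(z_j)$, where

$$
g_j(u)=\mathbb E\exp\big(itW_j\,\mathrm{ReLU}(u)\big).
$$

This function is deterministic, is $2NQ$-Lipschitz, and satisfies $g_j(0)=1$.

Given $x$ and $\theta_{<\ell}$, the $z_j$ are independent, because they use disjoint sets of parameters of layer $\ell$. The $a_j$ and the event $\mathcal G=\{\sum_j|a_j-\bar\varphi_j|\le1\}$ are then fixed. On $\mathcal G$, apply Lemma 2.1 conditionally, with $\eta=1/(3Q)$. It shows that $\mathbb E[e^{itb}]\,A$ approximates $\Phi_z(t)$ within $1/(3Q)$ in $L^2$, with $d=O(\Gamma\log Q)$.

In (5), replace $\zeta$ and each $g_j$ by the trigonometric polynomials of Lemma C.1(a), with $B=Q^{Kd}$. Multiply by $\mathbb E[e^{itb}]$ and call the result $P$. It is a sum of at most $(N+1)^d$ products. Each product has at most $d+2$ trigonometric factors, each of cost at most $2NB^8$. So $P$ has cost at most

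$$
\exp(Kd^2\log Q)\le\exp(K\Gamma^2\log^3Q).
$$

On $\mathcal G\cap\mathcal E_Q$, the arguments of $\zeta$ and of all $g_j$ lie in $[-B,B]$. In each product, at most $d+1$ factors change, each by at most $1/B$, and all factors have modulus at most $3$. For large $K$, the total change is at most

$$
(N+1)^d(d+1)3^d/B\le1/(3Q).
$$

Finally, $|\Phi_z(t)|\le1$ and $|P|$ is at most its cost. By (7) and (8), the event $\mathcal E_Q^c$ contributes at most $1/(3Q)$ to the norm. Adding the three errors proves the lemma. ∎

### C.4. Proof of Theorem 2.3

We prove a more general statement, which is also used in Appendix C.9. For a family $\mathcal P$ of input distributions, define

$$
\|F\|_{\mathcal P}=\sup_{\nu\in\mathcal P}\big(\mathbb E_{x\sim\nu}\mathbb E_\theta|F|^2\big)^{1/2}.
$$

Call a concept network *$Q$-small* if its order is at most $(\Gamma\log Q)^K$ and its size is at most $\exp((\Gamma\log Q)^K)$.

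**Proposition C.3.** *Suppose that for all $Q\ge N$ and all $t$, every first-layer $\Phi_z(t)$ is within $1/Q$ in $\|\cdot\|_{\mathcal P}$ of a $Q$-small concept network with no hidden layer. Then for all $Q\ge N$, the predictive mean $\bar v$ is within $1/Q$ in $\|\cdot\|_{\mathcal P}$ of a $Q$-small concept network with $L-1$ hidden layers.*

*Proof.* We use two facts. A linear combination of networks with $r$ hidden layers has $r$ hidden layers. Feeding such networks into a one-hidden-layer network gives $r+1$ hidden layers, since consecutive affine maps merge. In both cases, the size is polynomial in the number, sizes and coefficients of the parts.

We prove the following claim by induction on $\ell\le L$. The exponent in "$Q$-small" may grow with $\ell$.

*Claim. For every pre-activation $z$ of layer $\ell$, every $Q\ge N$ and every $|t|\le Q$, there is a $Q$-small concept network $G$ with $\ell-1$ hidden layers, whose parameters are measurable functions of $\theta_{<\ell}$, such that $\|\Phi_z(t)-G\|_{\mathcal P}\le1/Q$.*

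The case $\ell=1$ is the hypothesis. Assume the claim for layer $\ell$, and let $z$ belong to layer $\ell+1$. Take $P$ from Lemma 2.2 with $4Q$ in place of $Q$. Let $B=\exp(K\Gamma^2\log^3Q)$ bound its cost, with $K$ so large that $B\ge\max(4Q,Q^{4L})$.

**Step 1. Estimating the phases with $\ell-1$ hidden layers.** Put $Q'=16NQB$. Apply Lemma C.2 to $g_j$ with parameter $Q'$. It approximates $\bar\varphi_j$ by a combination of functions $\Phi_{z_j}(\omega_s)$, of cost at most $(Q')^K$. Apply the induction hypothesis to each of these with parameter $Q''=(Q')^{K+1}$.

We obtain concept networks $a_j$ with $\ell-1$ hidden layers, determined by $\theta_{<\ell}$, such that $\|a_j-\bar\varphi_j\|_{\mathcal P}\le2/Q'$. They are $Q$-small, because $\log Q''\le K\Gamma^2\log^3Q$. By Markov's inequality, for each $\nu\in\mathcal P$ the event $\mathcal G=\{\sum_j|a_j-\bar\varphi_j|\le1\}$ satisfies

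$$
\Pr(\mathcal G^c)^{1/2}\le 2N/Q'=1/(8QB).
$$

**Step 2. Adding one layer.** For fixed sampled weights, each $z_j$ is itself the output of a network with $\ell-1$ hidden layers. Let $\tilde P$ be the network that Lemma C.1(b) gives for $P$, and define

$$
G=\tilde P\big((z_j,\operatorname{Re}a_j,\operatorname{Im}a_j)_j\big).
$$

If a parameter in $\theta_{<\ell+1}$ exceeds $Q^2$ in absolute value, set $G=0$ instead. Then $G$ is $Q$-small, has $\ell$ hidden layers, and is determined by $\theta_{<\ell+1}$.

On $\mathcal G\cap\mathcal E_Q$, all arguments of $\tilde P$ lie in $[-B,B]$. Elsewhere, $|\Phi_z(t)-G|\le B+1$. By Lemma 2.2, (7) and (8),

$$
\|\Phi_z(t)-G\|_{\mathcal P}\le\frac1{4Q}+\frac1B+(B+1)\Big(\frac1{8QB}+e^{-Q/2}\Big)\le\frac1Q .
$$

This proves the claim.

**Step 3. Removing the randomness.** We have $\bar v=\mu_0+\sum_j\mu_j\,\mathbb E\,\mathrm{ReLU}(z^L_j)$, where $\sum_j|\mu_j|\le N^2$. Apply Lemma C.2 to ReLU with parameter $4N^2Q$, and then apply the claim as in Step 1. Taking real parts gives random $Q$-small networks $G_\theta$ with $L-1$ hidden layers such that

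$$
\|\bar v-\mathbb E_\theta G_\theta\|_{\mathcal P}\le N^2\cdot\frac{2}{4N^2Q}=\frac1{2Q}.
$$

Their size bound implies $|G_\theta(x)|\le B'$ for some $B'\le\exp((\Gamma\log Q)^K)$. By Hoeffding's inequality and a union bound over the $2^n$ inputs, some average of $O(nB'^2Q^2)$ samples of $G_\theta$ is uniformly within $1/(2Q)$ of $\mathbb E_\theta G_\theta$. This average is the required network. ∎

To deduce Theorem 2.3, take $\mathcal P=\{\nu\}$. In the first layer, $\varphi_j$ depends only on $x_j$, so these factors are independent under $\nu$. Apply Lemma 2.1 with $a_j=\mathbb E_\nu\varphi_j$ and $\eta=1/Q$.

This gives a polynomial of degree $d=O(\Gamma\log Q)$ that is bounded by $2^d(n+1)^d$. It involves at most $(n+1)^d$ concepts, and by (2) its coefficients are at most $4^d(n+1)^d$. So the hypothesis of Proposition C.3 holds. Apply the proposition with $Q=\max(N,N_0,\Gamma^4,1/\varepsilon)$, for which $\Gamma\log Q\le\Lambda^K$. ∎

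### C.5. Proof of Theorem 2.4

**Step 1. First-layer means span the low-order concepts.** Give all first-layer parameters variance $1$, and treat the bias as the weight of an input $x_0=1$. Every first-layer pre-activation then has variance $s^2=n+1$. If its mean is $u$, the mean activation is

$$
\psi(u)=\frac u2+\frac1\pi\int_0^\infty\frac{1-\cos(tu)\,e^{-s^2t^2/2}}{t^2}\,dt .
$$

This follows from $|u|=\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}\,dt$. In particular, a neuron with zero means gives the constant $s/\sqrt{2\pi}$.

For nonempty $S$ with $|S|\le d$, let $S'$ be whichever of $S$ and $S\cup\{0\}$ has even size $r$. For each $e\in\{-1,1\}^{S'}$, take a neuron with mean weights $\kappa e_i$ on $S'$ and $0$ elsewhere. Since $r\ge2$, the constant and linear terms cancel in the signed average:

$$
2^{-r}\sum_e\Big(\prod_{i\in S'}e_i\Big)\,\psi\Big(\kappa\sum_{i\in S'}e_ix_i\Big)=\gamma_r\,\chi_S(x),
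$$

$$
\gamma_r=\frac{(-1)^{r/2+1}}{\pi}\int_0^\infty\frac{\sin^r(\kappa t)\,e^{-s^2t^2/2}}{t^2}\,dt .
$$

The integrand is nonnegative. Restricting it to $[1/(2s),1/s]$ gives $|\gamma_r|\ge\frac16(\kappa/4s)^r$.

Now $C_S=2^{-|S|}\sum_{T\subseteq S}\chi_T$. Thus $G$ is exactly a ReLU network with $L-1$ hidden layers applied to these mean activations. Remove its biases by carrying a neuron of value $1$ through every layer. Some $B\le N^K(2n/\kappa)^{Kd}$, with $B\ge2/\kappa$, bounds all widths, all weights, and the $L^2$ norm of every first-layer activation.

**Step 2. Replication suppresses the noise.** Replace every hidden neuron by $M$ copies with independent parameters. In layers $2,\dots,L+1$, replace each weight $w$ by weights of mean $w/M$ from the copies of its source. Give the biases of these layers mean $0$, and give all their parameters standard deviation $\sigma=B/(\kappa M)$. This is a $\kappa$-BNN.

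Fix $x$. Let $\hat h_j$ be the average of the copies of neuron $j$. Let $e_\ell$ be the largest $L^2$ distance in layer $\ell$ between $\hat h_j$ and its value in Step 1. Let $H_\ell\ge1$ bound the $L^2$ norms of the individual activations in layer $\ell$. We may take $H_1=B$, and independence gives $e_1\le B/\sqrt M$.

A pre-activation of layer $\ell+1$ equals $\sum_jw_j\hat h_j+\Delta$, where

$$
\mathbb E\Delta^2\le\sigma^2(1+BMH_\ell^2)\le B^5H_\ell^2/M .
$$

ReLU is $1$-Lipschitz. So we may take $H_{\ell+1}=B^4H_\ell$, and

$$
e_{\ell+1}\le B^2e_\ell+B^3H_\ell/\sqrt M .
$$

By induction, $e_\ell\le B^{4\ell-3}/\sqrt M$. The same recursion bounds the output error by $B^{4L+1}/\sqrt M$. Take $M=\lceil B^{8L+2}/\varepsilon^2\rceil$. ∎

### C.6. Proof of Proposition 3.1

For a first-layer pre-activation, (3) gives

$$
|\mathbb E_x[\chi\,\Phi_z(t)]|^2\le\prod_{j=1}^n\sin^2(t\mu_j)\,e^{-t^2\sigma_j^2}\le\prod_{j=1}^n\frac{\min(1,\kappa^2t^2\sigma_j^2)}{1+t^2\sigma_j^2}\le\Big(\frac{\kappa^2}{1+\kappa^2}\Big)^n .
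$$

Apply Lemma C.2 to ReLU with $Q=4N^2$. It shows that $\bar v$ is uniformly within $1/4$ of a constant plus a combination of such functions, with total absolute coefficient at most $N^K$. Hence

$$
\tfrac14\le N^K\big(\kappa^2/(1+\kappa^2)\big)^{n/2}. \qquad ∎
$$

### C.7. Proof of Lemma 3.2

For a first-layer neuron with mean weight vector $\mu$, call coordinate $i$ *heavy* if $|\mu_i|>p^{-2}\|\mu\|_2$. The neuron has at most $p^4$ heavy coordinates.

Choose the free variable of each block uniformly and independently, and let $D=\lfloor\log N/\log p\rfloor+1$. The probability that a given neuron has at least $D$ free heavy coordinates is at most

$$
(p^4/q)^D\le p^{-D}<1/N .
$$

So some choice leaves every first-layer neuron with at most $D-1$ free heavy coordinates. Fix such a choice.

The variance $s^2$ of $z$ does not depend on $x$, and $\|\mu\|_2\le\kappa s$. Put $u=|t|s$. After fixing the other variables,

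$$
\Phi_z(t)=e^{-u^2/2}\,U\,e^{iY}.
$$

Here $|U|=1$ and $U$ depends only on the free heavy coordinates. The function $Y$ is a real linear form in the remaining free coordinates, and

$$
|Y|\le|t|\cdot p\cdot p^{-2}\|\mu\|_2\le\kappa u/p .
$$

Let $D'=\lceil2\log Q/\log p\rceil$, and replace $e^{iY}$ by its Taylor polynomial of degree $D'-1$. Since $u^{2D'}e^{-u^2}\le D'!$, the error is at most

$$
e^{-u^2/2}\,\frac{(\kappa u/p)^{D'}}{D'!}\le(\kappa/p)^{D'}\le p^{-D'/2}\le1/Q .
$$

The resulting polynomial has degree at most $(D-1)+(D'-1)\le3\log Q/\log p$. ∎

### C.8. Proof of Theorem 3.3

**Part (a).** Each product $\prod_jy_{ij}$ is an average of $2^k$ parities of the inputs. Each parity is an affine combination of at most $n+1$ ReLUs. Thus the integer $\sum_i\prod_jy_{ij}\in[0,m]$ is an affine function of one hidden layer of polynomial width. A second hidden layer interpolates $u\mapsto(-1)^u$ on $\{0,\dots,m\}$.

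**Part (c).** For three hidden layers, combine (a) with Theorem 2.4 for $d=1$.

For two hidden layers, note that $y_{ij}$ is an affine function modulo $2$ of the order-one concepts in its block. So the exponent in (6) is congruent modulo $2$ to a sum of at most $m(q+1)^k$ concepts of order at most $k$. Hence $f_n$ is a concept network with one hidden layer, order $k$ and size $n^{O(k)}$. Apply Theorem 2.4.

**Part (b).** We have $\log p\ge3k$ and $\log n\le24k$. For small $c$ and large $k$, this gives

$$
\log N\le576ck^2,\qquad \Gamma^2\le2^{k/2},\qquad \kappa^2\le p,\qquad N\ge\max(N_0,\Gamma^4).
$$

Choose the free variables by Lemma 3.2. It suffices to bound the correlation for each assignment to the other variables. On such a subcube, each $y_{ij}$ is an invertible affine function of one free variable. So we may use the uniform bits $y_{ij}$ as coordinates without changing degrees.

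**Step 1. Low-degree phases do not correlate with $f_n$.** This is the argument of Babai et al. (1992); see also Viola and Wigderson (2008). Let $R(y)$ be a real polynomial of degree less than $k$. Each of its monomials misses one of the $k$ columns $y^j=(y_{ij})_i$. Hence $e^{iR}=\prod_{j=1}^kU_j$, where $|U_j|=1$ and $U_j$ does not depend on column $j$.

Apply Cauchy–Schwarz once for each column. Each application duplicates that column and removes the corresponding $U_j$. With independent uniform copies $y^{j,0}$ and $y^{j,1}$, we get

$$
|\mathbb E_y[f_ne^{iR}]|^{2^k}\le\mathbb E\prod_{e\in\{0,1\}^k}f_n(y^{1,e_1},\dots,y^{k,e_k})=\mathbb E\,(-1)^{\sum_i\prod_j(y_i^{j,0}+y_i^{j,1})}=(1-2^{1-k})^m .
$$

Since $m=8^k$, it follows that

$$
|\mathbb E_y[f_ne^{iR}]|\le\exp(-2^{k+1}). \tag{9}
$$

**Step 2. The predictive mean is close to a mixture of low-degree phases.** Apply Lemma C.2 to ReLU with parameter $N^4$. Then $\bar v$ is uniformly within $N^{-2}$ of the mean output bias plus a combination of functions $\mathbb E_\theta\Phi_z(t)$, with $z$ in the second layer. The total absolute coefficient and all $|t|$ are at most $N^{K_1}$, for an absolute constant $K_1$.

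Fix one pair $(z,t)$, and apply Lemma 2.2 with $\ell=1$ and $Q=N^{K_1+2}$. It gives $P$ of cost at most $B=\exp(K\Gamma^2\log^3N)$. Here $\theta_{<1}$ is empty, so each $\bar\varphi_j$ is a deterministic function of $x$.

By Lemma C.2 with parameter $2NQ$, each $\bar\varphi_j$ is uniformly within $1/(2N)$ of a combination of first-layer characteristic functions, with total absolute coefficient $N^{O(1)}$. Apply Lemma 3.2 to each of these, with a sufficiently large fixed power of $N$ as its parameter. We obtain polynomials $a_j$ with $|a_j-\bar\varphi_j|\le1/N$ on the whole subcube, and

$$
\deg a_j\le K_2\frac{\log N}{\log p}\le192K_2ck<k .
$$

Here $K_2$ is an absolute constant, and $c$ is chosen small enough.

The indicator in Lemma 2.2 is therefore always $1$. So $|\mathbb E_\theta\Phi_z(t)-\mathbb E_\theta P|\le1/Q$ on the subcube. For each $\theta$, the $z_j$ have degree at most one. Thus $P$ is a combination of phases $e^{iR}$ with $\deg R<k$, and its total absolute coefficient is at most $B$.

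**Step 3. Summing the errors.** By (9), which also covers the constant term,

$$
|\mathbb E_y[f_n\bar v]|\le N^{-2}+N^{K_1}/Q+(N+N^{K_1}B)\exp(-2^{k+1}).
$$

We have $\log N=O(k^2)$ and $\log B=O(2^{k/2}k^6)$. So the right side is at most $3N^{-2}\le1/N$ for large $k$. ∎

### C.9. Proof of Theorem 3.4

A network of size at most $N$ also has size at most $Q$ for every $Q\ge N$. So a simulation achieves any accuracy $1/Q$ at a size quasi-polynomial in $Q$. Part (b) then follows from Theorem 2.4 with $d=1$.

For part (a), assume that $\kappa$-BNNs of depth $L$ simulate DNNs of depth $L$. All approximations below are uniform over the cube, and all have quasi-polynomial size and polylogarithmic order.

**Step 1. DNNs of depth $L$ are approximated by concept networks of depth $L-1$.** Let $F$ be a DNN of depth $L$ and size at most $Q$, where $Q\ge\max(4,\kappa^2)$ is an integer. Add dummy inputs so that $F$ has $p=Q$ inputs, and let $q=2p^5+1$. On $p$ blocks of $q$ variables, define

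$$
F'(u)=F\Big(\sum_{s=1}^qu_{1s},\ \dots,\ \sum_{s=1}^qu_{ps}\Big).
$$

The sums merge into the first layer, so $F'$ is a DNN of depth $L$ and size at most $pq$. By assumption, some $\kappa$-BNN of depth $L$ and quasi-polynomial size has predictive mean within $1/(pq)$ of $F'$.

Choose free variables for this BNN by Lemma 3.2. In each block, fix the other $q-1$ variables so that they sum to zero. On the resulting subcube, $F'$ equals $F$.

Let $\mathcal P$ consist of all point masses on this subcube. The polynomials of Lemma 3.2 are bounded by $2$. By (2), such a polynomial of degree $d$ has coefficients at most $2^{d+1}$. So Proposition C.3 applies, and it gives a concept network of depth $L-1$ within $1/(pq)$ of the predictive mean on the subcube. Substituting the fixed variables turns each concept into $0$ or into a concept of the free variables. The result is within $1/Q$ of $F$.

**Step 2. Concept networks of depth $L$ are approximated by concept networks of depth $L-1$.** Write such a network as $F(2C_{S_1}-1,2C_{S_2}-1,\dots)$, where $F$ is a DNN of depth $L$, and apply Step 1 to $F$. The concept $T$ of the inputs of $F$ becomes

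$$
\prod_{i\in T}C_{S_i}=C_{\bigcup_{i\in T}S_i}.
$$

The orders multiply, so they remain polylogarithmic.

**Step 3. Iteration.** Consider a concept network of fixed depth $L'>L$. The pre-activations of its layer $L+1$ are concept networks of depth $L$. Replacing them as in Step 2 reduces the depth by one. The remaining layers amplify errors by at most a fixed power of the size, which we absorb by choosing a higher accuracy.

Repeat this until the depth is $L$, and apply Step 2 once more. A constant number of repetitions preserves quasi-polynomial size and polylogarithmic order. We reach a concept network of depth $L-1$. Since

$$
C_S(x)=\mathrm{ReLU}\Big(1-\sum_{i\in S}\frac{1-x_i}{2}\Big),
$$

this is a DNN of depth $L$, which proves (a).

Finally, if BNNs simulate DNNs of equal depth at some depth, then (a) gives a DNN depth that simulates all larger ones. Conversely, if DNN depth $L_0$ simulates all larger ones, then (b) applies with $L=L_0+1$. ∎
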